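\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Tr}{\mathrm{Tr}}

\title{Asymptotic Error for a Single Latent Variable\\
without the Saddle-Point Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\sloppy

\begin{abstract}
A hierarchical model assigns probabilities to the hidden label of a data point,
and the Kullback-Leibler divergence measures how accurate they are.
Yamazaki found that, for a single label in a regular model,
the Bayes and maximum-likelihood methods share the leading error $\Tr[I_{Y|X}I_X^{-1}]/(2n)$.
That derivation expands log marginal likelihoods through the order $1/n$
and then appeals to earlier results on the maximum-likelihood method.
The present paper gives a direct proof from two facts.
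To leading order, the divergence depends on a concentrated distribution of the parameter only through its mean.
For the posterior, one integration by parts determines this mean.
The same argument covers both methods, and the labels of both training points and new points.
It uses no normal approximation, and it bounds the remainder in expectation under explicit regularity conditions.
\end{abstract}

\section{Introduction}

Many statistical models explain an observation $x$ through a variable $y$ that is never recorded.
The standard example is the Gaussian mixture
\begin{align*}
p(x,y|w)=a_y\,\mathcal{N}(x|\mu_y,\Sigma),\qquad y\in\{1,\dots,K\},
\end{align*}
in which $y$ names the cluster of $x$, and $w$ collects the weights $a_y$ and the means $\mu_y$.
Clustering a point amounts to estimating the conditional distribution of its label.
The maximum-likelihood (ML) method evaluates $p(y|x,w)$ at the best-fitting parameter,
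and the Bayes method averages it over the posterior.

\citet{Y14a} distinguished three targets for a sample of size $n$:
all labels of the sample jointly (Type I), the label of one sample point (Type II),
and the label of a new point (Type III).
For the ML method, the error of Type III follows from the work of \citet{S94} on partially observed data;
see also \citet{SM18}.
The other ML errors and the Bayes error of Type I were obtained by \citet{Y14a}.
The two remaining Bayes errors are the subject of \citet{Y14b},
whose main result is that they agree with the ML errors up to $o(1/n)$.

There is a parallel literature on prediction.
\citet{K96} and \citet{H98} compared Bayes and plug-in predictive densities by higher-order expansions.
\citet{FKA04} and \citet{K15} allowed the target to have a different distribution from the data.
Their setting includes Type III, with the target model $q(x)p(y|x,w)$, where $q(x)$ is the true density.
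It is known from these studies that the spread of the posterior does not affect the leading term of the risk.

The present paper proves the result of \citet{Y14b} without computing any higher-order term.
We linearize the estimated label probability, which reduces the error to a quadratic form in the mean of the parameter.
We then note that the posterior nearly satisfies the likelihood equation on average,
so that its mean is found by the same calculation as the ML estimator.
The ML errors are obtained together with the Bayes errors, and no earlier expansion is used.
The tools are classical.
Integration by parts was applied to posterior expansions, in the form of Stein's identity,
by \citet{W92} and \citet{W10}.
The treatment of distant parameters follows \citet{Wald49} and \citet{Walker69}.
Our contribution is the short route through them.

Section \ref{sec:form} defines the estimations, and Section \ref{sec:known} recalls the known result and fixes the conditions.
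Section \ref{sec:main} contains the theorem and its whole proof.
Section \ref{sec:dis} compares the two derivations and explains the role of the conditions.

\section{Two Types of Estimations of a Single Latent Variable}
\label{sec:form}
This section puts the four errors under study into one form.

\subsection{The Hierarchical Model}
Consider densities $p(x,y|w)$ with $x\in\mathbb{R}^M$, $y\in\{1,\dots,K\}$, and $w\in W\subset\mathbb{R}^d$.
Their marginals and conditionals are written $p(x|w)$ and $p(y|x,w)$.
The pairs $(x_i,y_i)$ are drawn independently from $q(x,y)=p(x,y|w^*)$, and $E$ is the expectation under this law.
The parameter is learned from $X^n=\{x_1,\dots,x_n\}$ through the likelihood $L(w)=\prod_{i=1}^n p(x_i|w)$.

\subsection{The Estimations and their Error Functions}
Each method produces a probability measure $\rho$ on $W$.
In the ML method, $\rho$ is the point mass at a maximizer $\hat w$ of $L$.
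In the Bayes method, $\rho(dw)\propto L(w)\varphi(w)dw$ for a prior probability density $\varphi$.
The estimated label distribution and its divergence from the truth are
\begin{align*}
\bar p(y|x)=\int p(y|x,w)\rho(dw),\qquad
\KL(x)=\sum_y q(y|x)\ln\frac{q(y|x)}{\bar p(y|x)}.
\end{align*}
Sums over $y$ always run over the labels with $q(y|x)>0$.
Given the observations, $y_j$ has the distribution $q(\cdot|x_j)$.
The error functions of \citet{Y14b} are therefore
\begin{align*}
D_{\mathrm{II}}(n)&=\frac1n\sum_{j=1}^nE\bigg[\ln\frac{q(y_j|x_j)}{\bar p(y_j|x_j)}\bigg]
=\frac1n\sum_{j=1}^nE[\KL(x_j)],\\
D_{\mathrm{III}}(n)&=E\bigg[\ln\frac{q(y_{n+1}|x_{n+1})}{\bar p(y_{n+1}|x_{n+1})}\bigg]
=E[\KL(x_{n+1})].
\end{align*}
A superscript ML or Bayes specifies the method.

\section{Previous Results and Regularity Conditions}
\label{sec:known}
Let $I_X$ and $I_{XY}$ be the Fisher information matrices of $p(x|w)$ and $p(x,y|w)$ at $w^*$,
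and put $I_{Y|X}=I_{XY}-I_X$.
Theorems 4 and 5 of \citet{Y14b} state that, for $T=\mathrm{II}$ and $T=\mathrm{III}$,
\begin{align}
D_T^{\mathrm{Bayes}}(n)=D_T^{\mathrm{ML}}(n)+o\Big(\frac1n\Big)
=\frac{\Tr[I_{Y|X}I_X^{-1}]}{2n}+o\Big(\frac1n\Big).\label{eq:goal}
\end{align}
The hypotheses there are given in words.
The model is regular around $w^*$, the estimator is consistent as in \citet{Wald49},
label switching is excluded, and the support of the prior contains $w^*$.
The integrability needed to average the remainders is left implicit.

We use the following explicit form of these hypotheses.
There are a number $\beta\in(2,3]$, an open ball $B_0\subset W$ centered at $w^*$,
and a function $H(x)\ge1$ with $E[H^{2\beta}]<\infty$, for which the conditions below hold.
Derivatives are taken in $w$, and $|\cdot|$ is the Euclidean or operator norm.
\begin{description}
\item[(A1) Regularity.]
For $w\in B_0$, the set where $p(x,y|w)>0$ does not depend on $w$, and on this set $p(x,y|w)$ is $C^3$ in $w$.
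The first three derivatives of $\ln p(x|w)$ and the first two of $\ln p(y|x,w)$ are bounded by $H(x)$ on $B_0$.
The matrix $I_X$ is positive definite, and the usual identities
$E[\nabla\ln p(x|w^*)]=0$ and $E[\nabla^2\ln p(x|w^*)]=-I_X$ hold.
\item[(A2) Wald's condition.]
For each $\delta>0$, there are finitely many functions $g_k(x)$ with $E[g_k]<0$ and $E[|g_k|^{2\beta}]<\infty$
such that every $w\in W$ with $|w-w^*|>\delta$ satisfies $\ln\{p(\cdot|w)/q(\cdot)\}\le g_k$ for some $k$.
\item[(A3) Bayes method only.]
The prior $\varphi$ is positive and $C^1$ on $B_0$.
\item[(A4) ML method only.]
The estimator $\hat w$ exists, and its divergence obeys the crude bound $\KL(x)\le H(x)+\sum_{i=1}^nH(x_i)$.
\end{description}
Any finite moment above the fourth is thus enough, and $W$ need not be bounded.
Section \ref{sec:cond} shows that Eq.~\ref{eq:goal} can fail if (A2) or (A4) is omitted.
The Appendix verifies the conditions for the Gaussian mixture.

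We also need the information in one label,
\begin{align*}
J(x)=\sum_yq(y|x)s_ys_y^\top,\qquad s_y=\nabla\ln p(y|x,w^*).
\end{align*}
The complete-data score is $\nabla\ln p(x|w^*)+s_y$, and its two parts are uncorrelated because $\sum_yq(y|x)s_y=0$.
Hence $E[J(x)]=I_{Y|X}$. Note also that $|J(x)|\le H(x)^2$.

\section{Main Results}
\label{sec:main}
We state two deterministic lemmas and the theorem, and then prove them in order.

\subsection{Asymptotic Errors of Types II \& III in Both Methods}
Translate the parameter so that $w^*=0$.
Let $\lambda$ be the smallest eigenvalue of $I_X$, and let $b=E[H]$.
Fix a ball $B=\{|w|\le\delta\}\subset B_0$ with $0<\delta\le\min\{1,\lambda/(2b)\}$, and take the functions $g_k$ for this $\delta$.
Throughout, $n$ is large.
The positive constants $c$ and $C$, and those implied by $O(\cdot)$, do not depend on $n$, $x$, or the data.

For a ball $U=\{|w|\le r\}\subset B$, let $\langle\cdot\rangle$ be the average under $\rho$ conditioned on $U$, and put
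\begin{align*}
m=\langle w\rangle,\qquad\gamma=1-\rho(U).
\end{align*}
The first lemma reduces the divergence to the mean $m$.
\begin{lemma}
\label{lem:kl}
For any probability measure $\rho$ and any such ball with $\gamma\le1/2$,
\begin{align*}
\KL(x)=\tfrac12m^\top J(x)m+O\big((rH(x))^\beta+\gamma\big).
\end{align*}
\end{lemma}
The second lemma locates the mean. Define
\begin{gather*}
\ell(w)=\frac1n\sum_{i=1}^n\ln\frac{p(x_i|w)}{q(x_i)},\qquad\Delta=I_X^{-1}\nabla\ell(0),\\
t=\frac{\ln n}{\sqrt n}+\sum_f\bigg|\frac1n\sum_{i=1}^nf(x_i)-E[f]\bigg|,
\end{gather*}
where $f$ runs over the finite list $\nabla\ln p(\cdot|0)$, $\nabla^2\ln p(\cdot|0)$, $H$, and the $g_k$.
In particular, $|\nabla\ell(0)|\le t$ and $|\Delta|\le t/\lambda$.
\begin{lemma}
\label{lem:mean}
Let $r=12t/\lambda$. There is a constant $\eta\in(0,1]$ such that, in both methods, $t\le\eta$ implies
\begin{align*}
U\subset B,\qquad\gamma=O(n^{-2}),\qquad m=\Delta+O(t^2).
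\end{align*}
\end{lemma}
Together they give all four errors.
\begin{theorem}
\label{th:main}
Assume (A1) and (A2), with (A3) for the Bayes method and (A4) for the ML method.
Each of $D^{\mathrm{Bayes}}_{\mathrm{II}}(n)$, $D^{\mathrm{Bayes}}_{\mathrm{III}}(n)$,
$D^{\mathrm{ML}}_{\mathrm{II}}(n)$, and $D^{\mathrm{ML}}_{\mathrm{III}}(n)$ equals
\begin{align*}
\frac{\Tr[I_{Y|X}I_X^{-1}]}{2n}+O\bigg(\frac{(\ln n)^\beta}{n^{\beta/2}}\bigg).
\end{align*}
Since $\beta>2$, Eq.~\ref{eq:goal} holds for both types.
\end{theorem}

\subsection{Proof of Lemma \ref{lem:kl}}
Put $h=rH(x)$ and $R_y=\langle p(y|x,w)\rangle/q(y|x)$. By (A1), $|\ln R_y|\le h$.
Let $\KL_U=-\sum_yq(y|x)\ln R_y$.
Since $\bar p(y|x)\ge\rho(U)q(y|x)R_y$,
\begin{align}
0\le\KL(x)\le\KL_U-\ln\rho(U)\le h-\ln\rho(U).\label{eq:upper}
\end{align}
Here $-\ln\rho(U)\le2\gamma$. As $0\le m^\top J(x)m\le h^2$, this settles the case $h>1$.

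Let $h\le1$. The inequality $\ln u\le u-1$ gives
\begin{align*}
\KL_U-\KL(x)\le\sum_y\frac{\bar p(y|x)-q(y|x)R_y}{R_y}
\le e\sum_y\int_{W\setminus U}p(y|x,w)\rho(dw)\le e\gamma,
\end{align*}
so $\KL(x)=\KL_U+O(\gamma)$.
On $U$, the Hessian of $p(y|x,w)/q(y|x)$ is bounded by $2eH(x)^2$, and hence
\begin{align*}
R_y-1=s_y^\top m+O(h^2),\qquad|s_y^\top m|\le h.
\end{align*}
Probabilities sum to one, so $\sum_yq(y|x)(R_y-1)=0$ exactly. Therefore
\begin{align}
\KL_U=\sum_yq(y|x)(R_y-1-\ln R_y)=\frac12\sum_yq(y|x)(s_y^\top m)^2+O(h^3).\label{eq:cancel}
\end{align}
The last sum is $m^\top J(x)m$, and $h^3\le h^\beta$. \hfill$\square$

\subsection{Proof of Lemma \ref{lem:mean}}
Let $t\le1$. The first three derivatives of $\ell$ are then bounded by $b+t\le2b$ on $B$,
and $|\nabla^2\ell(0)+I_X|\le t$. By Taylor's theorem,
\begin{align}
|\nabla\ell(w)-I_X(\Delta-w)|\le t|w|+b|w|^2\qquad(w\in B).\label{eq:score}
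\end{align}
Integrating along the segment from $0$ to $w\in B$ and using the choice of $\delta$, we get
\begin{align*}
\ell(w)\le t|w|-\frac\lambda2|w|^2+\frac t2|w|^2+\frac b3|w|^3\le2t|w|-\frac\lambda3|w|^2.
\end{align*}
This is at most $-24t^2/\lambda$ when $|w|\ge r$.
Outside $B$, (A2) gives $\ell(w)\le\max_kE[g_k]+t$.
Choose $\eta$ so small that, for $t\le\eta$, this bound is also at most $-24t^2/\lambda$, and $r<\delta$.
Since $nt^2\ge(\ln n)^2$,
\begin{align}
e^{n\ell(w)}\le\varepsilon_n:=e^{-24(\ln n)^2/\lambda}\qquad(w\in W,\ |w|\ge r),\label{eq:tail}
\end{align}
and $\varepsilon_n$ decays faster than every power of $n$.

We claim that both methods satisfy $\gamma=O(n^{-2})$ and the averaged likelihood equation
\begin{align}
\langle\nabla\ell\rangle=O(1/n).\label{eq:lik}
\end{align}
In the ML method, $\ell(\hat w)\ge\ell(0)=0$, so Eq.~\ref{eq:tail} places $\hat w$ in the interior of $U$.
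Thus $\gamma=0$ and $\nabla\ell(\hat w)=0$.

In the Bayes method, $n\ell\ge-2b$ on the ball $\{|w|\le1/n\}\subset U$,
so $Z:=\int_Ue^{n\ell}\varphi\,dw\ge cn^{-d}$. Thus $\gamma\le\varepsilon_n/Z=O(n^{-2})$. Moreover,
\begin{align*}
n\langle\nabla\ell\rangle+\langle\nabla\ln\varphi\rangle
=\frac1Z\int_U\nabla\big(e^{n\ell}\varphi\big)\,dw=O(\varepsilon_n/Z),
\end{align*}
because the divergence theorem turns the integral into one over the sphere $|w|=r$, where Eq.~\ref{eq:tail} applies.
Since $\nabla\ln\varphi$ is bounded on $B$, the claim follows.

Averaging Eq.~\ref{eq:score} now gives $|I_X(\Delta-m)|\le tr+br^2+O(1/n)=O(t^2)$. \hfill$\square$

\subsection{Proof of Theorem \ref{th:main}}
We first show that, for every data set,
\begin{align}
\big|\KL(x)-\tfrac12\Delta^\top J(x)\Delta\big|\le C\big\{(tH(x))^\beta+nt^{2\beta}\big\}.\label{eq:key}
\end{align}
For $t\le\eta$, this follows from the two lemmas,
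since $n^{-2}\le t^\beta$ and replacing $m$ by $\Delta$ costs $O(t^3H(x)^2)$.

For $t>\eta$, crude bounds suffice.
We have $|\ell|\le b+t$ on $B$ and $\ell\le t$ outside $B$,
so the posterior satisfies $\rho(B)\ge e^{-2n(b+t)}\int_B\varphi\,dw$.
Eq.~\ref{eq:upper}, which does not require $\gamma\le1/2$, applied to $B$ gives
\begin{align*}
0\le\KL(x)\le H(x)+2n(b+t)+C.
\end{align*}
The ML method has the same bound by (A4).
As $t>\eta$ and $H\ge1$, both this bound and $\Delta^\top J(x)\Delta\le(tH(x)/\lambda)^2$
are absorbed by the right side of Eq.~\ref{eq:key}.

Now put $x=x_j$, with $1\le j\le n+1$, and take expectations.
For centered i.i.d.\ variables $\xi_i$ and $k\ge2$, the Marcinkiewicz--Zygmund inequality gives
$E|n^{-1}\sum_{i=1}^n\xi_i|^k\le C_kn^{-k/2}E|\xi_1|^k$ \citep[Section 10.3]{CT97}.
Hence $E[t^{2\beta}]=O(n^{-\beta}(\ln n)^{2\beta})$.
By the Cauchy--Schwarz inequality and $\beta>2$,
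the right side of Eq.~\ref{eq:key} has expectation $O(n^{-\beta/2}(\ln n)^\beta)$, uniformly in $j$.

Finally, $\Delta=n^{-1}\sum_{i=1}^nz_i$, where the vectors $z_i=I_X^{-1}\nabla\ln p(x_i|0)$
are independent with mean zero and covariance $I_X^{-1}$.
Each term $E[z_i^\top J(x_j)z_k]$ is bounded by $E[H^4]/\lambda^2$.
It vanishes if $i\ne k$, because one of these two indices differs from $j$.
It equals $\Tr[I_{Y|X}I_X^{-1}]$ if $i=k\ne j$.
At most one term remains, so
\begin{align*}
E[\Delta^\top J(x_j)\Delta]=\frac{\Tr[I_{Y|X}I_X^{-1}]}{n}+O(n^{-2}).
\end{align*}
Averaging over $j\le n$ gives Type II, and taking $j=n+1$ gives Type III. \hfill$\square$

\section{Discussion}
\label{sec:dis}
Section \ref{sec:comp} identifies the steps that have been removed, and Section \ref{sec:cond} examines the hypotheses.

\subsection{Comparison with the Marginal-Likelihood Expansion}
\label{sec:comp}
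\citet{Y14b} expresses each Bayes error through a difference of two expected log marginal likelihoods.
These have size $n$ and must be known up to $o(1/n)$.
That route needs a saddle-point expansion beyond the constant term,
a leave-one-out estimator for Type II, and the ML errors from a separate analysis.

None of these is needed here.
The posterior covariance enters $R_y$ only at the second order,
and the normalization used in Eq.~\ref{eq:cancel} removes this contribution before it has to be computed.
Eq.~\ref{eq:lik} then supplies the mean without describing the shape of the posterior.
Since Eq.~\ref{eq:key} holds for every $x$, it does not matter whether $x$ belongs to the sample.
No Gaussian integral, central limit theorem, or Bernstein--von Mises theorem appears.
The proof also justifies the averaging of the remainders, which the earlier derivation performs formally.

\subsection{Role of the Conditions}
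\label{sec:cond}
The smoothness in (A1) and (A3) is already used in the saddle-point calculation,
which has a cubic remainder, divides by $\varphi$, and differentiates $\varphi$ twice.

Condition (A2) is the finite covering in Wald's consistency proof, with a moment bound.
It is what excludes label switching.
If the model and the prior are invariant under all relabelings, then $\bar p(y|x)=1/K$ for every sample,
and the Bayes errors do not tend to zero unless the true label distribution is uniform.

Condition (A4) cannot be replaced by consistency.
Take $p(x|a)=af_1(x)+(1-a)f_2(x)$ with two distinct known Gaussian densities, $a\in[0,1]$, and $0<a^*<1$.
This model is regular, and $\hat a$ is consistent.
With positive probability, however, $f_1(x_i)<f_2(x_i)$ for all $i$.
Then $\hat a=0$ and the first label receives probability zero, so both ML errors are infinite for every $n$.
Any statement about the expected ML error must rule this out.
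The Bayes part of Theorem \ref{th:main} needs no such condition.

The higher moments and (A4) are used only to take expectations, and we do not claim that the order $2\beta$ is optimal.
If (A4) is dropped and $H$ and the $g_k$ are merely square integrable, then $t=O_p(\ln n/\sqrt n)$.
The two lemmas still give $\KL(x_j)=\frac12\Delta^\top J(x_j)\Delta+o_p(1/n)$ for the posterior and for any maximizer $\hat w$.

\section{Conclusion}
For one latent variable, the Bayes and ML divergences are approximated by the same quadratic form in the sample score.
This follows from the normalization of the label probabilities and from the averaged likelihood equation.
The expectation of the quadratic form is an elementary variance calculation,
and it yields Yamazaki's formula for Types II and III at once.

\section*{Appendix}
\subsection*{Verification of the Conditions for the Gaussian Mixture}
This example is not used in the proof.
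Let $\Sigma$ be known, the true weights positive, and the true means distinct.
Choose a vector $v$ and number the components so that $v^\top\mu_1^*<\dots<v^\top\mu_K^*$.
Define $W$ by $v^\top\mu_1\le\dots\le v^\top\mu_K$ and $a_k\ge a_0$, where $0\le a_0<\min_ka_k^*$.
The means are unbounded, and any prior satisfying (A3) is allowed.

Condition (A1) holds with $H(x)=C(1+|x|)^3$.
The matrix $I_X$ is positive definite because Gaussian densities with distinct means,
together with their first derivatives in the means, are linearly independent.

For (A2), we follow \citet{Wald49}.
Compactify $W$ by allowing $\mu_k=\infty$, with component density zero.
Then $p(x|w)$ is bounded, is continuous in $w$, has total mass at most one, and equals $q(x)$ for all $x$ only at $w^*$.
Thus $E[\ln\{p(x|w)/q(x)\}]<0$ for $w\ne w^*$.
For a neighborhood $V$ of such a point, put
\begin{align*}
g(x)=\max\bigg\{-N,\ \sup_{w'\in V}\ln\frac{p(x|w')}{q(x)}\bigg\}.
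\end{align*}
We have $-N\le g\le C(1+|x|^2)$.
By monotone convergence, $E[g]<0$ when $N$ is large and $V$ is small.
Finitely many such neighborhoods cover the complement of any open ball around $w^*$.

For (A4), let $a_0>0$.
If a mean lies outside the convex hull of the data, projecting it onto the hull in the $\Sigma^{-1}$ metric
increases the likelihood, and relabeling restores the ordering.
Hence $\hat w$ exists and its means lie in the hull. Since
\begin{align*}
p(y|x,\hat w)\ge a_0\exp\{-\tfrac12(x-\hat\mu_y)^\top\Sigma^{-1}(x-\hat\mu_y)\},
\end{align*}
we obtain $\KL(x)\le C(1+|x|^2+\max_i|x_i|^2)$. This gives (A4) after enlarging the constant in $H$.

\end{document}
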